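# The Sample Complexity of the Latent Maximum Entropy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to follow the latent maximum entropy principle on a finite space with $n$ observable values and $N$ features in $[0,1]$. An estimator may violate each population constraint by a fixed $\varepsilon\in(0,1)$ and may fall $\delta$ nats short of the optimal entropy. We prove that the worst-case sample size has a sharp threshold at an explicit value $\delta=\Delta(\varepsilon)$, which equals $\log\frac1{4\varepsilon}$ for $\varepsilon\le\frac1{4e}$. Below the threshold it is $\Theta(n)$, even for one feature. Above it, it is $\Theta(\min\{n,\log 2N\})$, as for fully observed data. For $\varepsilon<\frac12$ and every $\delta$, estimators confined to log-linear models can need $\Omega(n)$ samples with two features and a large latent space.

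## 1 Introduction

Jaynes' maximum entropy principle [5] needs little data. With $N$ bounded features, $O(\log 2N)$ samples determine the constraints to any fixed accuracy, however large the sample space is. This underlies the guarantees of Dudík, Phillips and Schapire [3].

Wang, Rosenfeld, Zhao and Schuurmans [10] extended the principle to incomplete data. Their latent maximum entropy principle (LME) fills in the missing variables using the model being estimated, which makes the constraints nonlinear. To obtain an algorithm, they discard a term in the optimality conditions and work with log-linear models. Later papers [11, 12] select the feasible log-linear candidate of highest entropy, and [1] extends the constraints to noisy observations. The closest statistical work is [9], which bounds the generalization error of log-linear density estimates from complete and incomplete data. We know of no sample bound, upper or lower, for approaching the unrestricted LME optimum.

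In this paper we determine how far the log-linear approximation can be improved, for finite spaces and bounded features. That approximation can lose almost all of the available entropy. We construct an estimator that uses $O(\log 2N)$ samples and comes arbitrarily close to a loss of only $\Delta(\varepsilon)$ nats, where $\varepsilon$ is the constraint tolerance. We then prove that any smaller loss requires, in the worst case, a sample proportional to the number of observable values. For sentences or images that number is exponential in their size. Finally, we show that the log-linear restriction can itself make estimation harder.

The proofs use several standard ideas: exponential weights [2], the near-convexity of a sum of many small sets [7], and paired perturbations of a uniform distribution [6]. Our log-linear example is related to one of Tian and Royset [8], who encode arbitrary bit patterns in a random convex function of two variables to defeat uniform convergence of subgradients.

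## 2 Motivation

In LME, the conditional distribution of the hidden variable appears on both sides of each constraint. A model can use one conditional where it places its own mass and another where the data lie.

**Example:** Let $Y\in\{1,\dots,m,*\}$ be observed and let $Z\in\{0,1\}$ be hidden. There is one feature, with $f(y,z)=z/2$ for $y\ne *$ and $f(*,z)=1$. The source gives $*$ probability $\frac12$ and spreads the rest uniformly over an unknown set $A$, a small fraction of $\{1,\dots,m\}$.

If we know $A$, we can spread the model uniformly over the pairs $(y,1)$ with $y\notin A\cup\{*\}$, and declare that $Z=0$ whenever $Y\in A$. The model expectation of $f$ and its expectation on the completed data are both $\frac12$. The entropy is nearly $\log m$.

If the sample has revealed little of $A$, we can imitate this model on a random fraction $\theta$ of the values. The chosen values include a fraction $\theta$ of $A$, so the constraint is violated by about $\theta/4$. A tolerance of $\varepsilon$ allows $\theta=4\varepsilon$, at a cost of $\log\frac1{4\varepsilon}$ nats.

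We will see that for small $\varepsilon$ this cost is exactly the worst case, for any number of features.

## 3 A Training Algorithm for Unrestricted LME

Let $\mathcal X$ be a finite set, partitioned into nonempty cells $\mathcal X(y)$, $y\in\mathcal Y$. Only the cell is observed. A *problem* consists of this partition and features $f_1,\dots,f_N:\mathcal X\to[0,1]$.

A *model* $p$ consists of a marginal $p(y)$ and a conditional $p(\cdot|y)$ for every $y$, including those with $p(y)=0$. Thus models form a compact set. Its entropy $H(p)$ is that of the joint distribution, and logarithms are natural.

For a source distribution $q$ on $\mathcal Y$, define the residual

$$R_q(p,g)=\sum_y q(y)\,E_p[g|y]-E_p\,g. \tag{1}$$

We call the two terms the *data side* and the *model side*. The LME principle [10, Eqs. (1)–(2)] asks for

$$V(q)=\max\{H(p):R_q(p,f_i)=0,\ i=1,\dots,N\}. \tag{2}$$

Every model with marginal $q$ is feasible, so the maximum exists. An *$(\varepsilon,\delta)$-solution* is a model with

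$$\max_i|R_q(p,f_i)|\le\varepsilon\qquad\text{and}\qquad H(p)\ge V(q)-\delta .$$

An estimator knows the problem, receives independent samples from $q$, and may be randomized. Let $T(n,N,\varepsilon,\delta)$ be the least positive sample size with the following property. For every problem with $|\mathcal Y|\le n$ and at most $N$ features, some estimator returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$, for every $q$.

For $0<\varepsilon<1$, put

$$\Delta(\varepsilon)=\sup_{0<a,\beta\le1}\ \beta\log\frac{a(1-a\beta)}{\varepsilon}. \tag{3}$$

Then $\Delta(\varepsilon)>0$, and $\Delta(\varepsilon')\le\Delta(\varepsilon)+\log(\varepsilon/\varepsilon')$ for $\varepsilon'\le\varepsilon$. For $\varepsilon\le\frac1{4e}$, the bound $a(1-a\beta)\le\frac1{4\beta}$ shows that the supremum is attained at $a=\frac12$, $\beta=1$. In that range $\Delta(\varepsilon)=\log\frac1{4\varepsilon}$.

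Fix an integer $r\ge2$ and let $\eta=1/r$. Append the complements $1-f_i$ to the features. There are now $2N$ features, and it suffices to bound their residuals from above.

Models cannot simply be averaged, because (1) is nonlinear in $p$. We therefore work with a relaxation. An *array* $\mathcal A$ with $S$ columns assigns to each $y$ and each $j\le S$ a weight $w_{yj}\ge0$ and a distribution $\pi_{yj}$ on $\mathcal X(y)$, with $\frac1S\sum_{y,j}w_{yj}=1$. Write $\varphi(v)=-\sum_xv_x\log v_x$, and let $\pi(g)$ be the mean of $g$ under $\pi$. Define

$$H(\mathcal A)=\frac1S\sum_{y,j}\varphi(w_{yj}\pi_{yj}),\qquad R_q(\mathcal A,g)=\frac1S\sum_{y,j}\big(q(y)-w_{yj}\big)\pi_{yj}(g).$$

Concatenating arrays of equal width averages both quantities. An array is *level on* $B\subseteq\mathcal Y$ if $w_{yj}$ does not depend on $j$ for $y\in B$.

The first lemma generalizes the random choice in Section 2. It is the source of formula (3).

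**Lemma 1 (thinning):** *Given a model $p$, a function $g:\mathcal X\to[0,1]$ and a set $B$, one can construct, without knowing $q$, an array $\mathcal A$ with $r$ columns such that $w_{yj}=p(y)$ for $y\in B$ and*

$$H(\mathcal A)\ge H(p)-\Delta(\varepsilon),\qquad R_q(\mathcal A,g)\le\varepsilon+\eta+\max\{0,\ \bar b-E_p\,g\},$$

*where $\bar b=\sum_{y\in B}q(y)E_p[g|y]+\sum_{y\notin B}q(y)\min_{\mathcal X(y)}g$.*

**Proof:** Let $\mu=E_p\,g$. If $1-\mu\le\varepsilon$, use $p$ in every column. Otherwise put

$$\kappa=\frac{\varepsilon}{1-\mu}<1,\qquad a_y=E_p[g|y],\qquad \theta_y=\min\{1,\kappa/a_y\},$$

with $\theta_y=1$ if $a_y=0$. Let $\theta'_y$ be $\theta_y$ rounded up to a multiple of $\eta$.

For $y\in B$, use $p(y)$ and $p(\cdot|y)$ in every column. For $y\notin B$, give $r\theta'_y$ of the columns weight $p(y)/\theta'_y$ and distribution $p(\cdot|y)$. Give the other columns weight zero and a point mass at a minimizer of $g$ on $\mathcal X(y)$.

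A row $y\notin B$ loses entropy $p(y)\log(1/\theta'_y)$. Let $\beta$ be the $p$-probability that $a_y>\kappa$, and let $a$ be the conditional mean of $a_y$ on this event. If $\beta=0$, nothing is lost. Otherwise $\mu\ge a\beta$, and by Jensen's inequality the total loss is at most

$$\beta\log\frac a\kappa=\beta\log\frac{a(1-\mu)}{\varepsilon}\le\Delta(\varepsilon).$$

Let $b_y=a_y$ for $y\in B$ and $b_y=\min_{\mathcal X(y)}g$ otherwise. Since $a_y-b_y\le a_y(1-b_y)$, the average of $\pi_{yj}(g)$ along row $y$ is at most

$$b_y+\theta'_y(a_y-b_y)\le b_y+\kappa(1-b_y)+\eta .$$

The model side is still $\mu$. Hence $R_q(\mathcal A,g)\le\kappa(1-\mu)+(1-\kappa)(\bar b-\mu)+\eta$. ∎

The second lemma turns an array back into a model.

**Lemma 2 (rounding):** *Let $\mathcal A$ be level on $B$ and have $S$ columns, where $r$ divides $S$. Put $\tau=\eta^4/(2\log(200SN))$, and suppose that $\sum_{y\notin B}q(y)^2\le\eta^2\tau$. A randomized procedure that does not use $q$ produces at most $S$ models such that, with probability at least $0.97$, one of them satisfies*

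$$H(p)\ge H(\mathcal A)-2\eta,\qquad R_q(p,f_i)\le R_q(\mathcal A,f_i)+4\eta\quad(i\le2N).$$

**Proof:** To *pool* some entries of a row, replace their vectors $w_{yj}\pi_{yj}$ by the average of those vectors. If all their weights vanish, average the $\pi_{yj}$ instead. Pooling preserves the model side and, by concavity, does not decrease entropy. Let $\bar w_y$ be the mean weight of row $y$, and proceed as follows.

- If $y\in B$, pool the whole row. Its weights are equal, so the data side is unchanged.
- If $y\notin B$ and $\bar w_y>\tau$, pool the whole row. There are at most $1/\tau$ such rows, so by Cauchy–Schwarz their total $q$-mass is at most $\eta$.
- In every other row, pool the $\eta S$ entries of largest weight. All weights in the row are then at most $\bar w_y/\eta$. Together these rows change the data side by at most $\eta$.

Each residual has changed by at most $2\eta$. Let $h\ge H(\mathcal A)$ be the new entropy.

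Now rotate each row by an independent, uniformly random cyclic shift. For column $j$, consider its mass $W_j=\sum_yw_{yj}$ and its $2N$ sums $\sum_y(q(y)-w_{yj})\pi_{yj}(f_i)$. These are sums of independent terms, and their means are $1$ and the residuals of the pooled array.

Only rows of the third kind contribute random terms. Such a term lies in an interval of length $q(y)+\bar w_y/\eta$, and the squares of these lengths sum to at most $2\eta^2\tau+2\tau/\eta^2\le4\tau/\eta^2$. By Hoeffding's inequality [4], each sum deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^4/(2\tau)}=1/(100SN)$. With probability at least $0.97$, none of the $S(2N+1)$ sums does so.

Normalize each column of positive mass to obtain a model. On the event just described, this changes each residual by at most $|W_j-1|\le\eta$, which proves the residual bound for every column.

Let $\Phi_j=\sum_y\varphi(w_{yj}\pi_{yj})$. The numbers $\Phi_j-hW_j$ sum to zero, so one of them is nonnegative. The corresponding model has entropy $\Phi_j/W_j+\log W_j\ge h+\log(1-\eta)\ge h-2\eta$. ∎

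It remains to control the weights on $B$. Divide $\mathcal Y$ into *blocks*: the singletons of $B$, and $\mathcal Y\setminus B$ if it is nonempty. The *profile* of a model is its vector of block probabilities. Suppose $|B|\le L$ and put $M=r(L+1)$. A *grid profile* is one whose entries are multiples of $1/M$. There are at most $\binom{M+L}{L}\le2^{M+L}$ of these.

**Lemma 3:** *Some model $p^\circ$ with a grid profile satisfies $H(p^\circ)\ge V(q)-\eta$ and $|R_q(p^\circ,f_i)|\le\eta$ for all $i$.*

**Proof:** Let $w^*$ be the profile of an optimizer of (2). Round each $Mw^*_b$ randomly up or down, preserving its mean and preserving the sum. This can be done by laying intervals of these lengths end to end and counting the points of a uniformly shifted copy of $\mathbb Z$ in each.

Call the resulting profile $w$. Keep the marginal distributions within blocks and all the conditionals $p(\cdot|y)$. The data side is unchanged, and the model side changes by at most $\|w-w^*\|_1\le\eta$.

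Since $\operatorname{Var}(w_b)\le w_b^*/M$, the expected loss of entropy is

$$E\,D(w\|w^*)\le\sum_{b:\,w^*_b>0}\frac{\operatorname{Var}(w_b)}{w^*_b}\le\frac{L+1}M=\eta,$$

where $D$ is relative entropy. Some outcome loses no more than this. ∎

Set $J=r^2\lceil\log(200N)\rceil$ and $S=rJ$. Take $\tau$ as in Lemma 2, $L=\lceil100/(\eta^2\tau)\rceil$ and $M=r(L+1)$.

**LME-THIN:**

*Step 1.* Let $B$ be the set of values seen in $L$ samples. Let $\hat q$ be the empirical distribution of $10^4r^2L$ further samples.

*Step 2.* For every grid profile, run the following rounds $k=1,\dots,J$. All profiles share the same samples.

- Put $g_k=\sum_iu_{ki}f_i$, where $u_k$ is the probability vector with $u_{ki}\propto\exp(\eta\sum_{l<k}v_{li})$.
- Estimate $c_k=\sum_{y\notin B}q(y)\min_{\mathcal X(y)}g_k$ by its empirical mean $\hat c_k$ on $25r^3$ fresh samples.
- Among models with the given profile, let $p_k$ maximize entropy subject to
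$$\sum_{y\in B}\hat q(y)E_p[g_k|y]+\hat c_k-E_p\,g_k\le3\eta. \tag{4}$$
 If no such model exists, take any model with that profile.
- Apply Lemma 1 to $p_k,g_k,B$, obtaining $\mathcal A_k$.
- Draw a fresh sample. Let $v_{ki}$ be the residual of $\mathcal A_k$ at $f_i$ with $q$ replaced by the point mass at this sample.

*Step 3.* For every profile, replace the $\eta J$ arrays of lowest entropy by copies of the array of highest entropy. Concatenate the $J$ arrays and apply Lemma 2. Collect all the resulting models as candidates.

*Step 4.* Use fresh samples to estimate every residual of every candidate to within $\eta$, with overall probability at least $0.99$. Among candidates whose estimated residuals are all at most $\varepsilon+18\eta$, return one of highest entropy. If there is none, return any model.

## 4 Sample Complexity

**Theorem 1:** *Fix $0<\varepsilon<1$ and $\delta\ge0$. For all $n,N\ge1$,*

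$$T(n,N,\varepsilon,\delta)=\begin{cases}\Theta(n)&\text{if }\delta<\Delta(\varepsilon),\\ \Theta(\min\{n,\log2N\})&\text{if }\delta>\Delta(\varepsilon),\end{cases}$$

*with constants depending only on $\varepsilon$ and $\delta$.*

*The first lower bound holds with one feature and a latent alphabet whose size depends only on $\varepsilon$ and $\delta$. One hidden bit suffices if $\varepsilon<\frac14$ and $\delta<\log\frac1{4\varepsilon}-\frac1{2\varepsilon}e^{-1/(4\varepsilon)}$.*

For comparison, fully observed data allow $\delta=0$ with $O(\varepsilon^{-2}\log2N)$ samples: relax each empirical constraint by $\varepsilon/2$ and apply Hoeffding's inequality. We prove the upper bounds here and the lower bounds in Section 5.

**Proof of the upper bounds:** We first show that

$$T(n,N,\varepsilon,0)\le\lceil9n/\varepsilon^2\rceil. \tag{5}$$

With this many samples, the empirical distribution $\tilde p$ has expected total variation distance at most $\varepsilon/6$ from $q$. With probability at least $2/3$ the distance is at most $\varepsilon/2$, and then $|R_{\tilde p}(p,f_i)-R_q(p,f_i)|\le\varepsilon/2$ for all models $p$. Maximizing entropy subject to $|R_{\tilde p}(p,f_i)|\le\varepsilon/2$ therefore gives an $(\varepsilon,0)$-solution.

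Next we show that LME-THIN returns an $(\varepsilon+19\eta,\ \Delta(\varepsilon)+3\eta)$-solution with probability at least $0.9$.

In Step 1,

$$E\sum_{y\notin B}q(y)^2=\sum_yq(y)^2(1-q(y))^L\le\frac1L,\qquad E\sum_{y\in B}|\hat q(y)-q(y)|\le\frac\eta{100}.$$

By Markov's inequality, with probability at least $0.98$ the hypothesis of Lemma 2 on $q$ holds and $\sum_{y\in B}|\hat q(y)-q(y)|\le\eta$. Assume this, and consider the run of Step 2 that uses the profile of $p^\circ$.

Call round $k$ *good* if $|\hat c_k-c_k|\le\eta$. By Chebyshev's inequality, a round is bad with probability at most $\eta/100$. So with probability at least $0.99$ there are at most $\eta J$ bad rounds.

In a good round, the left side of (4) at $p^\circ$ is at most $R_q(p^\circ,g_k)+2\eta\le3\eta$. Hence $H(p_k)\ge V(q)-\eta$. Also, (4) gives $\bar b-E_{p_k}g_k\le5\eta$ in Lemma 1. Thus in every good round

$$H(\mathcal A_k)\ge V(q)-\Delta(\varepsilon)-\eta,\qquad R_q(\mathcal A_k,g_k)\le\varepsilon+6\eta. \tag{6}$$

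For any vectors $v_k\in[-1,1]^{2N}$, the exponential weights $u_k$ satisfy the regret bound [2, Theorem 2.2]

$$\max_i\sum_kv_{ki}\le\sum_ku_k\cdot v_k+\eta J+\frac{\log2N}{\eta}.$$

The last two terms total at most $2\eta J$.

Conditionally on everything before its sample is drawn, $v_{ki}$ has mean $R_q(\mathcal A_k,f_i)$ and $u_k\cdot v_k$ has mean $R_q(\mathcal A_k,g_k)$. Each lies in an interval of length one. By the martingale form of Hoeffding's inequality, each of the $2N+1$ sums over $k$ differs from the sum of its conditional means by more than $\eta J$ with probability at most $2e^{-2\eta^2J}$. With probability at least $0.99$ none does. Residuals are at most $1$ in bad rounds, so

$$\max_i\frac1J\sum_kR_q(\mathcal A_k,f_i)\le\frac1J\sum_kR_q(\mathcal A_k,g_k)+4\eta\le\varepsilon+11\eta .$$

The replacement in Step 3 adds at most $2\eta$ to this bound. It also removes every array that violates the entropy bound in (6). The concatenated array is level on $B$, since all the $p_k$ have the same profile. By Lemma 2, with probability at least $0.97$ some candidate has residuals at most $\varepsilon+17\eta$ and entropy at least $V(q)-\Delta(\varepsilon)-3\eta$.

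If the estimates in Step 4 are accurate, this candidate passes the test, and every candidate that passes has residuals at most $\varepsilon+19\eta$. The failure probabilities total at most $0.08$.

There are at most $S2^{M+L}$ candidates, so Step 4 needs $O(r^2(M+\log(SN)))$ samples. Since $L=O(r^6\log(rN))$, the whole algorithm uses $O(r^9\log(rN))$ samples.

Finally, given $\delta>\Delta(\varepsilon)$, run the algorithm with $\varepsilon'=\varepsilon-19\eta$ in place of $\varepsilon$. Choose $r$ so large that $\varepsilon'>0$ and $\log(\varepsilon/\varepsilon')+3\eta\le\delta-\Delta(\varepsilon)$. ∎

## 5 Example Revisited

Write $[m]=\{1,\dots,m\}$. For $t\in[0,1]^m$, let $\bar t$ be the mean of its coordinates, and let $t(A)$ be their mean over $A$.

**Lemma 4:** *Fix $\gamma\in(0,1)$ and put $s=\lfloor\gamma m\rfloor$. Let $A$ be a uniformly random $s$-subset of $[m]$. Suppose a procedure sees at most $\gamma s$ independent uniform draws from $A$ and outputs $t\in[0,1]^m$. Then $\Pr(t(A)>\bar t+3\gamma)\to0$ as $m\to\infty$, uniformly over procedures.*

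**Proof:** Condition on the draws and on the procedure's randomness, and let $F$ be the set of values seen. Then $A\setminus F$ is a uniform subset of $[m]\setminus F$ of size at least $(1-\gamma)s$. The mean $t(A\setminus F)$ has expectation $t([m]\setminus F)$ and variance at most $1/(4(1-\gamma)s)$. Deleting $F$ changes each of $t(A)$ and $\bar t$ by at most $\gamma$. Apply Chebyshev's inequality. ∎

We now enlarge the example of Section 2. Let $\mathcal Y=[m]\cup D\cup\{*\}$ with $|D|=d$, and let $\mathcal X=\mathcal Y\times\{0,\dots,K\}$. For a parameter $a\in(0,1]$, the single feature is

$$f(y,z)=\begin{cases}a\,\mathbf 1[z\ne0]&y\in[m],\\ 0&y\in D,\\ 1&y=*.\end{cases}$$

For any model, put $t_y=p(z\ne0|y)$ for $y\in[m]$.

**Lemma 5:** *Let $\lambda\ge0$, $G=Ke^{\lambda a}$ and $\rho=2/\sqrt G$. Every model satisfies*

$$H(p)+\lambda E_pf\le\log\big(Gm(\bar t+\rho)+(K+1)(d+e^\lambda)\big).$$

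**Proof:** Put $\xi_y=H(p(\cdot|y))+\lambda E_p[f|y]$. By Gibbs' inequality, the left side is at most $\log\sum_ye^{\xi_y}$. The values in $D\cup\{*\}$ contribute at most $(K+1)(d+e^\lambda)$ to this sum.

For $y\in[m]$, write $t=t_y$ and $x=\sqrt G\ge1$, and let $h$ be the binary entropy function. Then $\xi_y\le h(t)+t\log G$. Gibbs' inequality also gives $h(t)\le(1-t)\log x+\log(1+1/x)$. By convexity of $t\mapsto x^{t-1}$,

$$e^{\xi_y}\le G\Big(1+\frac1x\Big)x^{t-1}\le G\Big(1+\frac1x\Big)\Big(t+\frac{1-t}x\Big)\le G\Big(t+\frac2x\Big).\qquad∎$$

**Proof of the lower bounds in Theorem 1:** Since $T\ge1$, it suffices to treat large $m$ in each construction.

*The case $\delta<\Delta(\varepsilon)$.* Choose $a,\beta$ so that

$$\beta\log\frac1\theta>\delta,\qquad\text{where}\quad\alpha=a\beta,\quad\theta=\frac{\varepsilon}{a(1-\alpha)}.$$

Set $\lambda=\beta/\varepsilon$, $Q=Gm\theta/\beta$ and $d=\lceil(1-\beta)Q/(K+1)\rceil$. The constants $K$ and $\gamma$ will be chosen below, independently of $m$, so that $|\mathcal Y|=\Theta(m)$.

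Take $A$ as in Lemma 4. Let $q$ give mass $\alpha$ to $*$ and spread mass $1-\alpha$ uniformly over $A$.

Consider the model that spreads mass $\beta$ uniformly over the pairs $(y,z)$ with $y\in[m]\setminus A$ and $z\ne0$, and mass $1-\beta$ uniformly over the cells of $D$. For $y\in A$, let its conditional be the point mass at $z=0$. Both sides of the constraint equal $\alpha$. Since $Km/\beta=Qe^{-\lambda a}/\theta$,

$$V(q)\ge\beta\log\frac{Km(1-\gamma)}{\beta}+(1-\beta)\log Q=\log Q-\lambda\alpha+\beta\log\frac{1-\gamma}{\theta}. \tag{7}$$

Now let $p$ be any model with $|R_q(p,f)|\le\varepsilon$. Its data side is $\alpha+(\varepsilon/\theta)\,t(A)$, so

$$\lambda E_pf\ge\lambda\alpha+\frac\beta\theta\,t(A)-\beta .$$

Lemma 5 and the inequality $\log x\le x-1$ give, as $m\to\infty$,

$$H(p)+\lambda E_pf\le\log Q+\frac\beta\theta(\bar t+\rho)-\beta+o(1).$$

Combining these two bounds with (7),

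$$V(q)-H(p)\ge\beta\log\frac{1-\gamma}\theta-\frac\beta\theta\big(\bar t-t(A)+\rho\big)-o(1). \tag{8}$$

Samples from $q$ can be simulated using draws from $A$. Suppose an estimator uses at most $\gamma s$ samples. Lemma 4, applied to the vector $(1-t_y)$, shows that $\bar t-t(A)\le3\gamma$ with probability tending to one. For $K$ large and $\gamma$ small, the right side of (8) then exceeds $\delta$ for all large $m$. The estimator's success probability, averaged over $A$, tends to zero. This proves the bound $\Omega(n)$.

For one hidden bit, take $K=1$, $a=\frac12$ and $\beta=1$. Then $\theta=4\varepsilon$ and $\rho/\theta=\frac1{2\varepsilon}e^{-1/(4\varepsilon)}$. Letting $\gamma$ be small in (8) gives the stated range of $\delta$.

*The case $\delta>\Delta(\varepsilon)$.* Let $\mathcal X=\mathcal Y=[m]$ with $m=\min\{n,\lfloor\log_2N\rfloor\}$, and use the indicators of all subsets as features. Let $q$ be uniform on $A$, with $4\gamma<1-\varepsilon$.

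A model whose residuals are at most $\varepsilon$ satisfies $\sum_y\min\{p(y),q(y)\}\ge1-\varepsilon$. Put $t_y=\min\{1,s\,p(y)\}$. Then $t(A)\ge1-\varepsilon$ and $\bar t\le\gamma$, so Lemma 4 gives the bound $\Omega(m)$. ∎

The lower bound does not depend on allowing zero probabilities. The model in (7) can be perturbed to be strictly positive. Exact feasibility can then be restored by moving a little marginal mass to $*$ or to a point of $A$, which leaves the data side unchanged. Likewise, the output of LME-THIN can be made strictly positive by an arbitrarily small perturbation.

The same example shows that the empirical estimator behind (5) is optimal at high accuracy.

**Theorem 2:** *Let $0<\varepsilon\le1/80$ and $0\le\delta\le\varepsilon$. For all $N\ge1$ and all $n\ge n_0(\varepsilon)$, we have $T(n,N,\varepsilon,\delta)=\Theta(n/\varepsilon^2)$, with absolute constants.*

**Proof:** The upper bound is (5). For the lower bound take $m$ even, $d=0$, $a=\frac12$ and $K=\lceil4/\varepsilon^2\rceil$, so that $\rho\le\varepsilon$. Put

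$$\gamma=40\varepsilon,\qquad t_0=\frac{1-\gamma}2,\qquad1-\alpha=\frac2{3+\gamma},\qquad\lambda=\frac{3+\gamma}{t_0}\le14 .$$

Choose independent uniform signs $\sigma_{2j}$ and set $\sigma_{2j-1}=-\sigma_{2j}$. Let $q(*)=\alpha$ and $q(y)=(1-\alpha)(1-\gamma\sigma_y)/m$.

With $\chi=\frac1m\sum_y\sigma_yt_y$, the data side of any model equals

$$\frac12+\frac{\bar t-\gamma\chi-t_0}{\lambda t_0}.$$

Consider the model that is uniform on $\{(y,z):\sigma_y=1,\ z\ne0\}$ and has $t_y=0$ when $\sigma_y=-1$. It has $\bar t=\chi=\frac12$, so it is feasible, and $V(q)\ge\log(Km/2)$.

For any model with residual at most $\varepsilon$, Lemma 5 and $\log x\le x-1$ give

$$H(p)\le\log(Kmt_0)+\lambda\varepsilon+\frac{\rho+\gamma\chi}{t_0}+o(1).$$

Since $t_0\ge\frac14$, it follows that $V(q)-H(p)\ge\gamma-18\varepsilon-4\gamma\max\{\chi,0\}-o(1)$. For large $m$, success therefore requires $\chi\ge\frac18$.

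Suppose there are at most $c_0m/\gamma^2$ samples. Let $e_j$ be the difference between the counts of $2j$ and $2j-1$. Then $\gamma^2Ee_j^2\le2c_0+4c_0^2$. Given the sample, the signs $\sigma_{2j}$ are independent, and their means have absolute value

$$\tanh(|e_j|\operatorname{artanh}\gamma)\le2\gamma|e_j|.$$

Condition also on the estimator's randomness. Then $\chi$ has conditional variance at most $1/(2m)$. Its conditional mean is at most $\frac{2\gamma}m\sum_j|e_j|$, whose expectation is at most $\sqrt{2c_0+4c_0^2}$. For a small absolute constant $c_0$ and large $m$, the Markov and Chebyshev inequalities give $\Pr(\chi\ge\frac18)<\frac12$. ∎

## 6 The Log-Linear Restriction

We now compare these bounds with the models $p_\lambda(x)\propto\exp\sum_i\lambda_if_i(x)$ of [10]. Their entropy loss has no bound in terms of $\varepsilon$.

**Proposition:** *Fix $0\le\varepsilon<\frac12$. There are arbitrarily large problems with one feature and one hidden bit, and sources $q$, for which every log-linear model with residual at most $\varepsilon$ in absolute value satisfies*

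$$V(q)-H(p_\lambda)\ge(1-2\varepsilon-o(1))\log|\mathcal X|.$$

**Proof:** Let $\mathcal Y=[m]\cup\{0,*\}$ and $b=\varepsilon+m^{-1/2}$. Let $f$ equal $0$ on the cells of $[m]$, equal $1$ on the cell of $*$, and take the values $b$ and $1$ on the cell of $0$. Let $q$ be the point mass at $0$.

Put mass $b$ on $*$ and spread the rest uniformly over the cells of $[m]$. Given $0$, choose the outcome with $f=b$. This model is feasible, so $V(q)\ge(1-b)\log(2m)$.

Every data side is at least $b$. An admissible $p_\lambda$ therefore has $m^{-1/2}\le E_{p_\lambda}f\le2\max\{1,e^\lambda\}/m$, which forces $\lambda\to\infty$. Its data side then tends to $1$, so it gives $[m]$ mass at most $\varepsilon+o(1)$. Its entropy is at most $(\varepsilon+o(1))\log m$. ∎

One might hope that the restriction at least makes estimation easy, provided that the estimator competes only with log-linear models. Let $V_{\rm LL}(q)\le V(q)$ be the supremum of the entropies of the exactly feasible log-linear models. This is the target of the selection rule in [11, 12].

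**Theorem 3:** *For every $0<\varepsilon<\frac12$ there is a constant $c_\varepsilon>0$ with the following property. For every $\delta\ge0$ and all large $n$, there is a problem with two features, $n$ observable values and a large finite latent space on which at least $c_\varepsilon n$ samples are needed to return, with probability $2/3$ for every $q$, a log-linear model satisfying*

$$\max_i|R_q(p_\lambda,f_i)|\le\varepsilon,\qquad H(p_\lambda)\ge V_{\rm LL}(q)-\delta .$$

*This holds even if success is required only when a feasible log-linear model exists.*

For $\delta>\Delta(\varepsilon)$, Theorem 1 meets both inequalities on the same problem with a number of samples independent of $n$, using a model that need not be log-linear.

**Proof:** Fix rationals $\varepsilon<c<c'<\frac12$ and an integer $K\ge2$ with $2/(K-1)<c'-c$. Let $m=n-1$, and let $\gamma\le\frac12$ be chosen below. List the subsets of $[m]$ of size $s=\lfloor\gamma m\rfloor$ as $A_1,\dots,A_J$.

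Let $U$ be a set of *tags* containing $K^{j(J-j)}$ tags of type $j$, for each $j\le J$. Put $\mathcal X=U\times([m]\cup D)$, where $d=|D|$ is chosen last, is large, and makes $2c'd$ an integer. A pair $(u,y)$ is observed as $y$ if $y\in[m]$, and as $0$ if $y\in D$.

For a tag $u$ of type $j$, define $f_1(u,y)=j/J$ and

$$f_2(u,y)=\begin{cases}c&y\in A_j,\\1&y\in[m]\setminus A_j.\end{cases}$$

On $D$, let $f_2=\frac12$ on a fixed subset of size $2c'd$, and let $f_2=0$ on the rest. Let $q$ be uniform on a random set $A$ as in Lemma 4.

Define a distribution on types by

$$\nu(j)\propto K^{j(J-j)}e^{\lambda_1j/J}\propto K^{-(j-\omega)^2},\qquad\omega=\frac J2+\frac{\lambda_1}{2J\log K}.$$

If $\omega\in[J]$, then $\nu(\omega)\ge1-2/(K-1)$.

*A feasible model of high entropy exists.* Take $\lambda_2=0$. The tag is then independent of the second coordinate, which is uniform. So the constraint for $f_1$ holds exactly, and the entropy is at least $\log d$. The model side for $f_2$ is within $m/d$ of $c'$.

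When $\omega$ is the index of $A$, the data side for $f_2$ is at most $c+2/(K-1)<c'$. When $\omega$ is the index of a set disjoint from $A$, it is at least $1-2/(K-1)>\frac12$. For large $d$, some intermediate $\lambda_1$ satisfies this constraint exactly. Thus $V_{\rm LL}(q)\ge\log d$.

*A successful model reveals $A$.* Put $\zeta=(c-\varepsilon)/2$. Every model satisfies $H(p)\le\log(|U|n)+p(0)\log d$. For large $d$, the entropy requirement therefore forces $p_\lambda(0)\ge1-\zeta$. The model side for $f_2$ is then at most $\psi(\lambda_2)+\zeta$, where

$$\psi(\lambda_2)=E_{p_\lambda}[f_2|0]=\frac{c'e^{\lambda_2/2}}{1-2c'+2c'e^{\lambda_2/2}}<\frac12 .$$

The data side is at least $c$, so $\psi(\lambda_2)\ge c-\varepsilon-\zeta=\zeta$. Hence $\lambda_2\ge-C$ for a constant $C\ge0$ depending only on $\varepsilon,c,c'$. The data side is also at most $\frac12+\zeta+\varepsilon\le1-\zeta$.

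Put $t_y=\nu\{j:y\in A_j\}$, so that $\bar t=s/m\le\gamma$. Given $y\in[m]$, the conditional probability that $f_2=c$ is

$$\frac{t_y}{t_y+(1-t_y)e^{(1-c)\lambda_2}}\le e^Ct_y .$$

The data side is therefore at least $1-e^Ct(A)$, and so $t(A)\ge\zeta e^{-C}$. Choose $\gamma=\zeta e^{-C}/5$. Success now implies $t(A)>\bar t+3\gamma$, and Lemma 4 completes the proof. ∎

## 7 Conclusion

On finite spaces with bounded features, the worst-case price of following LME from a small sample is $\Delta(\varepsilon)$ nats, at constraint tolerance $\varepsilon$. With any larger allowance, the sample complexity has the same order as for Jaynes' principle. With any smaller allowance, it is proportional to the number of observable values. The log-linear approximation can lose far more entropy than this, and it can still require a sample of that size.

These results concern the entropy and constraints that define LME; they give no guarantee on predictive likelihood. We have not determined the sample complexity at $\delta=\Delta(\varepsilon)$ itself. It also remains to find the smallest latent space for which Theorem 3 holds, and to implement thinning efficiently when the sample space is given implicitly by a graphical model or a grammar.
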